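\documentclass[final,9pt]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\ul}{\underline}
\newcommand{\mc}{\mathcal}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Equilibrium Analysis for Cross-Layer Energy-Efficient Power Control, with a Corrected Uniqueness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varma, Lasaulce, Hayel, and Elayoubi introduced an energy-efficient power control game with finite packet buffers and constant or adaptive arrival rates. Their main result states that the game has a unique Nash equilibrium, to which the best-response dynamics converge. We show that this statement needs an additional hypothesis, identify the hypothesis exactly, and give a short proof. The efficiency function is taken to be continuously differentiable and strictly sigmoidal, and the payoff of a user who misses its quality-of-service target to be strictly increasing in its power. In this setting, every network has exactly one pure equilibrium if and only if a certain function of one variable is non-increasing. Existence, uniqueness, and geometric convergence then follow together from the contraction principle. The condition holds for the efficiency functions $e^{-c/\gamma}$ and $(1-e^{-\gamma})^M$, $M\geq2$, with any buffer size, under constant arrivals and under the TCP square-root law. With constant arrivals, existence needs no additional hypothesis; with adaptive arrivals, it can fail.
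\end{abstract}

\begin{IEEEkeywords}
Best-response dynamics, contraction, cross-layer, energy-efficiency, finite buffer, Nash equilibrium, power control.
\end{IEEEkeywords}

\section{Introduction}

A distributed power control scheme is most useful when its operating point can be predicted. If each transmitter maximizes its own energy-efficiency (EE), this amounts to asking whether a game has a unique Nash equilibrium (NE) and whether simple updates reach it.

Goodman and Mandayam \cite{goodman} measured EE in delivered bits per radiated joule, and Betz and Poor \cite{betz} added a fixed operating cost. A finite packet buffer was included in \cite{icc} for a single link. Varma, Lasaulce, Hayel, and Elayoubi \cite{varma} extended this model to interference networks, with either a constant arrival rate (CAR) and a quality-of-service (QoS) constraint, or an adaptive arrival rate (AAR). Their main result \cite[Props.~4.2 and 4.3, Sec.~IV-B]{varma} is that both games have a unique pure NE and that the best-response dynamics converge to it.

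To our knowledge, theirs is the only proof that has been given for this model. It obtains quasi-concavity from the second derivatives of the queueing formulas, existence from the Dasgupta--Maskin theorem on discontinuous games \cite{dasgupta}, and uniqueness from Yates' standard functions \cite{yates}. We replace this route with one convexity lemma for the queue, one first-order condition, and a contraction.

The statement of \cite{varma} cannot be proved as written, because it is false for some efficiency functions and some arrival laws that it allows. Under the conventions of Secs.~\ref{sec:model} and \ref{sec:qos}, we prove it for every efficiency function, buffer size, and arrival law for which it is true. The contributions are the following.
\begin{enumerate}
\item Every network has exactly one pure NE if and only if the scalar condition (\ref{eq:U}) holds (Theorem~\ref{th:main}). In that case the dynamics converge geometrically (Proposition~\ref{prop:conv}).
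\item For CAR, quasi-concavity and existence are proved without this condition (Proposition~\ref{prop:br}).
\item The condition is verified for the two families of efficiency functions named in \cite{varma} (with packet length $M\geq2$), under CAR and under the TCP square-root law, for all values of the other parameters (Corollary~\ref{cor:examples}).
\item Within the hypotheses of \cite{varma}, we construct a CAR game with a continuum of equilibria and an AAR game with no pure equilibrium (Sec.~\ref{sec:counter}).
\end{enumerate}

Several ingredients come from earlier work. The splitting of the reciprocal EE into two terms, and the clipped form of the best response, are taken from \cite{icc,varma}. The tangent-line analysis of sigmoidal functions follows Rodriguez \cite{rodriguez}. The property which replaces standardness is a form of the two-sided scalability of Sung and Leung \cite{sung}; its link with contraction in logarithmic coordinates is developed in \cite{feyz}. Lemma~\ref{lem:convex} is a small extension of the known convexity of the M/M/1/$K$ blocking probability in the service rate \cite{nagarajan}. For related games with a fixed power cost, uniqueness has been obtained under additional sufficient conditions on the efficiency function \cite{zappone13,zappone17}. None of these results is assumed below.

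Sec.~II recalls the model, and Sec.~III derives the properties of the EE metric that we need. Sec.~IV contains the equilibrium analysis and Sec.~V the counterexamples. The appendices serve the AAR case and the explicit efficiency functions.

\section{System model}
\label{sec:model}

There are $N$ transmitter-receiver pairs. Transmitter $i$ chooses $p_i\in[0,P_{\max}]$, and $\ul p=(p_1,\dots,p_N)$. Its signal-to-interference-plus-noise ratio (SINR) is
\begin{equation}
\gamma_i=\frac{p_i}{I_i(\ul p)},\qquad
I_i(\ul p)=\frac{\sigma^2+\sum_{j\neq i}g_{ji}p_j}{g_{ii}},
\label{eq:sinr}
\end{equation}
where $\sigma^2>0$, $g_{ii}>0$, and $g_{ji}\geq0$.

A transmission succeeds with probability $f(\gamma_i)$. The efficiency function $f$ is increasing and continuously differentiable, with $f(0)=0$ and $f(\infty)=1$. It is sigmoidal: strictly convex on $[0,\gamma_+]$ and strictly concave on $[\gamma_+,\infty)$, for some $\gamma_+>0$. Thus $f'>0$ on $(0,\infty)$ and $f'(\infty)=0$.

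In each slot a packet arrives with probability $q$ at a buffer of size $K\geq1$. Let $\Phi$ be the fraction of lost packets. Under CAR, $q\in(0,1]$ is fixed. Under AAR,
\begin{equation}
q=\min\{1,g(\Phi)\},
\label{eq:aar}
\end{equation}
where $g:(0,1)\to(0,\infty)$ is continuous and strictly decreasing, and $g^{-1}$ is convex and twice differentiable. The example given in \cite{varma} is the TCP law $g(\Phi)=\kappa/\sqrt\Phi$ \cite{padhye}, with $\kappa\in(0,1]$.

\emph{Remark 1.} The minimum in (\ref{eq:aar}) is not written in \cite{varma}; it is needed for $q$ to be a probability under the TCP law. We read ``sigmoidal'' in the strict sense, as in \cite{rodriguez,meshkati}. This leaves out the case $M=1$ of $(1-e^{-\gamma})^M$, which is listed in \cite{varma} but has no convex part.

\section{The energy-efficiency metric}

\subsection{Construction}

Fix a transmitter and drop its index. Put
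\begin{equation}
s=f(\gamma),\quad a=1-s,\quad w=\frac1q,\quad r=\frac{s(w-1)}{a},
\end{equation}
so that $r$ is the reciprocal of the load $\omega$ of \cite{varma}. For $x\in[0,1]$, let
\[
S_x(r)=1+r+\dots+r^{K-1}+xr^K,\qquad S=S_1 .
\]
In this notation, the packet loss and the EE of \cite[Eqs.~(4)--(7)]{varma} are defined by
\begin{equation}
\Phi=\frac{a}{S(r)},\qquad
\frac R\eta=\frac ps+bD,\qquad
D=\frac{w}{1-\Phi}.
\label{eq:eta}
\end{equation}
Here $R>0$ is the gross data rate, $b\geq0$ is the fixed power consumption, and $D$ is the mean number of slots per delivered packet. At $p=0$, $\eta$ is defined by continuity.

For fixed $s$, the loss $\Phi$ increases continuously from $0$ to $a$ as $q$ runs over $(0,1]$. So $q-\min\{1,g(\Phi)\}$ is continuous, strictly increasing, negative near $0$, and non-negative at $1$. Hence (\ref{eq:aar}) has exactly one solution, and $D$ is a function of $s$ under both protocols.

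Substituting $sw=s+ra$ gives $swS_q=S-a$ and $swS=S-a+ar^{K+1}$. Since $D=wS/(S-a)$, we obtain
\begin{equation}
D=w+\frac{a/s}{S_q(r)}
 =\frac1s\left(1+\frac{ar^{K+1}}{S(r)-a}\right).
\label{eq:D}
\end{equation}

\subsection{Properties}

The queue enters the first-order condition only through
\begin{equation}
m(s)=\frac{dD}{d(1/s)}=-s^2D'(s),
\end{equation}
which we control with the following lemma.

\begin{lemma}\label{lem:convex}
For $x\in[0,1]$, the function $1/S_x$ is convex on $[0,\infty)$.
\end{lemma}

\begin{IEEEproof}
Write $S_x=\sum_{j\geq0}c_jr^j$. Expanding and symmetrizing in $i$ and $j$,
\[
r^2\left(2S_x'^2-S_xS_x''\right)
=\sum_n r^n\sum_{i+j=n}c_ic_j\left[3ij-\binom n2\right].
\]
For fixed $n$ the brackets add up to zero, because $\sum_{i+j=n}ij=(n^3-n)/6$. Both the bracket and $c_ic_j$ are non-increasing in $|i-j|$. By Chebyshev's sum inequality for similarly ordered sequences, each inner sum is non-negative. Thus $(1/S_x)''\geq0$.
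\end{IEEEproof}

\begin{proposition}\label{prop:car}
Under CAR, $m$ is continuous, positive, and non-increasing.
\end{proposition}

\begin{IEEEproof}
Let $\pi=1/S_q$ and $t=a/s=1/s-1$. By (\ref{eq:D}), $D=w+t\,\pi((w-1)/t)$, so
\begin{equation}
m=\pi(r)-r\pi'(r)>0.
\label{eq:mcar}
\end{equation}
The derivative of this expression in $r$ is $-r\pi''(r)\leq0$, and $r$ is non-decreasing in $s$.
\end{IEEEproof}

\begin{proposition}\label{prop:aar}
Under AAR, $m$ is continuous and positive. If moreover
\begin{equation}
x\mapsto 1/g(x^2)\quad\text{and}\quad x\mapsto 1/g(x)^2\quad\text{are convex},
\label{eq:G}
\end{equation}
then $m(s)\,s^{-5/2}(1-s)^{1/2}$ is non-increasing.
\end{proposition}

The proof is in App.~\ref{app:aar}. For the TCP law, both functions in (\ref{eq:G}) are linear.

We now turn to the first-order condition. The intercept $f-\gamma f'$ of the tangent to $f$ decreases strictly from $0$ on $[0,\gamma_+]$ and increases strictly afterwards. It is positive somewhere, since $f(\gamma)/\gamma\to0$ as $\gamma\to\infty$. It therefore changes sign exactly once, at a point $\gamma_0>\gamma_+$. Define
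\begin{equation}
J(\gamma)=m(f(\gamma))\,\frac{f'(\gamma)}{f(\gamma)-\gamma f'(\gamma)},\qquad\gamma>\gamma_0 .
\label{eq:J}
\end{equation}
This function is continuous and positive, and $J(\gamma_0+)=\infty$. At interference level $I$, maximizing $\eta$ means minimizing
\[
C_I(\gamma)=\frac R\eta=\frac{I\gamma}{f(\gamma)}+bD(f(\gamma)),
\]
and
\begin{equation}
f^2C_I'=I(f-\gamma f')-b\,m(f)f'.
\label{eq:foc}
\end{equation}
So $C_I'$ is negative for $\gamma<\gamma_0$ and has the sign of $I-bJ(\gamma)$ for $\gamma>\gamma_0$.

\subsection{QoS constraint}
\label{sec:qos}

Under CAR, the QoS constraint is $\Phi\leq\epsilon$. By (\ref{eq:eta}), $\Phi$ is continuous and decreasing in $\gamma$, so the constraint reads $\gamma\geq\gamma_\epsilon$ for some $\gamma_\epsilon\in[0,\infty]$. Under AAR there is no constraint, and we set $\gamma_\epsilon=0$.

A transmitter which violates the constraint receives a payoff $\theta_i(\ul p)$, where $\theta_i\leq\eta_i$ everywhere. We take $\theta_i$ to be strictly increasing in $p_i$. This holds for the choice $Rq(1-\Phi)/(b+P_{\max})$ of \cite{varma} and is used in its App.~A, although its main text asks only for a non-decreasing function. Uniqueness needs some such convention: if $\theta_i\equiv0$ and nobody can meet the constraint, every profile is an equilibrium.

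\section{Equilibrium analysis and distributed power control}

\subsection{Equilibrium analysis of the two games}

For $\mathrm X\in\{\mathrm{CAR},\mathrm{AAR}\}$, the game $\mc G_{\mathrm X}$ has action sets $[0,P_{\max}]$ and payoffs $u_i=\eta_i$ if $\gamma_i\geq\gamma_\epsilon$, and $u_i=\theta_i$ otherwise. A pure NE is a profile in which each $p_i$ maximizes $u_i$ given the other powers.

\begin{definition}
A \emph{link model} consists of $f$, $K$, and the arrival law ($q$ or $g$), as in Sec.~\ref{sec:model}. A \emph{network} consists of the remaining data: $N$, the gains, $\sigma^2$, $P_{\max}$, $R$, $b$, and, under CAR, $\epsilon$ and the functions $\theta_i$ of Sec.~\ref{sec:qos}.
\end{definition}

The function $J$ depends only on the link model. The condition which decides uniqueness is
\begin{equation}
\sqrt\gamma\,J(\gamma)\ \text{ is non-increasing on }(\gamma_0,\infty).
\tag{U}\label{eq:U}
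\end{equation}

\begin{proposition}\label{prop:br}
Assume that $\mathrm X=\mathrm{CAR}$ or that (\ref{eq:U}) holds. Then $u_i$ is quasi-concave in $p_i$, and its only maximizer is $\beta(I_i(\ul p))$, where
\begin{equation}
\beta(I)=\min\bigl\{P_{\max},\ I\max\{\gamma_\epsilon,\gamma^*(I)\}\bigr\},
\label{eq:br}
\end{equation}
with $\gamma^*(I)=J^{-1}(I/b)$ if $b>0$ and $\gamma^*(I)=\gamma_0$ if $b=0$. Moreover, $\mc G_{\mathrm X}$ has a pure NE.
\end{proposition}

\begin{IEEEproof}
The function $J$ decreases strictly from $\infty$ to $0$. Under (\ref{eq:U}) this is immediate. Under CAR it holds because, in (\ref{eq:J}), $m(f)$ is non-increasing, $f'$ decreases strictly to $0$, and $f-\gamma f'$ increases. By (\ref{eq:foc}), $\eta_i$ therefore increases strictly up to $p_i=I_i\gamma^*(I_i)$ and decreases strictly afterwards. Replacing $\eta_i$ by its strictly increasing minorant $\theta_i$ for $p_i<I_i\gamma_\epsilon$ gives a function which increases strictly on $[0,\beta(I_i)]$ and decreases strictly on $[\beta(I_i),P_{\max}]$. Finally, $\beta$ is continuous, so Brouwer's theorem gives an NE.
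\end{IEEEproof}

\begin{theorem}\label{th:main}
Fix a link model of either type. The game $\mc G_{\mathrm X}$ has exactly one pure NE in every network if and only if (\ref{eq:U}) holds.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} The function $\gamma^*$ is non-increasing. On the other hand, $I^2\gamma^*(I)$ is non-decreasing: it equals $b^2\gamma^*J(\gamma^*)^2$ if $b>0$, and $I^2\gamma_0$ if $b=0$. By (\ref{eq:br}), $\beta(I)/I$ is non-increasing and $I\beta(I)$ is non-decreasing. Together these say that
\[
|\log\beta(I)-\log\beta(\tilde I)|\leq|\log I-\log\tilde I| .
\]
By (\ref{eq:sinr}), for every $i$,
\begin{equation}
\sum_j\left|\frac{\partial\log I_i}{\partial\log p_j}\right|
\leq\rho:=\max_k\frac{P_{\max}\sum_{j\neq k}g_{jk}}{\sigma^2+P_{\max}\sum_{j\neq k}g_{jk}}<1 .
\label{eq:rho}
\end{equation}
Hence $\ul p\mapsto(\beta(I_i(\ul p)))_i$ is a $\rho$-contraction of $(0,P_{\max}]^N$ for the complete metric
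\[
d(\ul p,\tilde{\ul p})=\max_i|\log p_i-\log\tilde p_i| .
\]
It has exactly one fixed point. Since $\beta>0$, this is the only pure NE.

\emph{Necessity.} Take $b=1$ and no QoS constraint ($\epsilon=1$). By (\ref{eq:D}), $C_I\geq I\gamma+1/f$. So $C_I$ has minimizers, and they stay in a compact subset of $(0,\infty)$ when $I$ does. By (\ref{eq:foc}), each minimizer satisfies $\gamma>\gamma_0$ and $J(\gamma)=I$.

Uniqueness for $N=1$ and large $P_{\max}$ shows that the minimizer is unique, hence continuous in $I$. As $J(\gamma)=I$, it is injective in $I$, hence monotone, and it leaves every compact subset of $(\gamma_0,\infty)$ as $I\to0$ or $I\to\infty$. It is thus a bijection onto $(\gamma_0,\infty)$ with inverse $J$. So every $\gamma>\gamma_0$ minimizes $C_{J(\gamma)}$, and $J$ is strictly decreasing because $J(\gamma_0+)=\infty$.

Suppose that (\ref{eq:U}) fails at two points $\gamma<\tilde\gamma$. Put $I=J(\gamma)$, $p=I\gamma$, $\tilde I=J(\tilde\gamma)$, and $\tilde p=\tilde I\tilde\gamma$. Then $I>\tilde I$ and $Ip<\tilde I\tilde p$, so $p<\tilde p$. Take two users with $P_{\max}\geq\tilde p$, unit direct gains, and cross gains $\chi$, where
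\[
\chi=\frac{I-\tilde I}{\tilde p-p}>0,\qquad
\sigma^2=\frac{\tilde I\tilde p-Ip}{\tilde p-p}>0 .
\]
Since $\sigma^2+\chi\tilde p=I$ and $\sigma^2+\chi p=\tilde I$, both $(p,\tilde p)$ and $(\tilde p,p)$ are equilibria, a contradiction.
\end{IEEEproof}

The next result gives sufficient conditions which do not involve the buffer. Let
\[
\psi(\gamma)=\frac{\sqrt\gamma\,f'(\gamma)}{f(\gamma)-\gamma f'(\gamma)},\qquad\gamma>\gamma_0 .
\]

\begin{corollary}\label{cor:examples}
Condition (\ref{eq:U}) holds for every $K$:
\begin{enumerate}
\item under CAR, if $\psi$ is non-increasing;
\item under AAR, if (\ref{eq:G}) holds and $\psi f^{5/2}(1-f)^{-1/2}$ is non-increasing.
\end{enumerate}
In particular, let $f(\gamma)=e^{-c/\gamma}$ with $c>0$, or $f(\gamma)=(1-e^{-\gamma})^M$ with $M\geq2$. Then every network has exactly one pure NE, under CAR and under the TCP law.
\end{corollary}

\begin{IEEEproof}
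We have $\sqrt\gamma J=m(f)\psi$, so 1) and 2) follow from Propositions~\ref{prop:car} and \ref{prop:aar}. App.~\ref{app:f} shows that both families satisfy the condition on $f$ in 2), which implies the one in 1).
\end{IEEEproof}

\emph{Remark 2.} Under CAR, quasi-concavity and existence do not depend on our strictness conventions. Let $f$ be only weakly convex and then weakly concave, with $\gamma_+\geq0$, and let $\theta_i$ be only non-decreasing. Where $f>0$, the right side of (\ref{eq:foc}) is still non-positive before $\gamma_+$ and non-decreasing after it; where $f=0$, we have $\eta_i=0$. So $\eta_i$ and $u_i$ are quasi-concave. The maximizers of the continuous function $\eta_i$ over $[\min\{P_{\max},I_i\gamma_\epsilon\},P_{\max}]$ are best responses. They form an interval and have a closed graph, so Kakutani's theorem gives an NE.

\subsection{Convergence of the best-response algorithm}

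In the best-response dynamics, at each step some transmitters replace $p_i$ by $\beta(I_i(\ul p))$. When $p_i>0$, this needs only SINR feedback, since $I_i=p_i/\gamma_i$. Call a \emph{round} a block of consecutive steps in which everybody updates at least once. This covers sequential updates in any order, simultaneous updates, and in particular Algorithm~1 of \cite{varma}.

\begin{proposition}\label{prop:conv}
Assume (\ref{eq:U}). From any initial profile, all powers are positive after one round. Each further round multiplies $d(\ul p,\ul p^{\mathrm{NE}})$ by at most the factor $\rho<1$ of (\ref{eq:rho}).
\end{proposition}

\begin{IEEEproof}
The first claim holds because $\beta>0$. An update from $\ul p$ puts $\log p_i$ within $\rho\,d(\ul p,\ul p^{\mathrm{NE}})$ of $\log p_i^{\mathrm{NE}}$. So the distance never increases, and at the end of a round every coordinate is within $\rho$ times the distance at its start.
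\end{IEEEproof}

\section{Counterexamples}
\label{sec:counter}

This section shows that the hypotheses of \cite{varma} do not imply (\ref{eq:U}). It is not needed for the proofs above.

\subsection{A CAR game with a continuum of equilibria}

Let $f(\gamma)=\frac13\sqrt{\gamma+2}$ on $[1,2]$. Extend $f'$ to a smooth positive function which increases strictly to a peak in $(0,1)$ and then decreases strictly, with $\int_0^1f'=\sqrt3/3$ and $\int_2^\infty f'=1/3$. This defines a sigmoidal $f$. Take $q=1$, so that $m=1$ and $J(\gamma)=1/(\gamma+4)$ on $[1,2]$. Choose
\[
N=2,\quad g_{ii}=1,\quad g_{12}=g_{21}=\tfrac14,\quad\sigma^2=\tfrac72,\quad b=30,
\]
with $\epsilon=1$ and $P_{\max}\geq10$. Then (\ref{eq:br}) gives $\beta(I)=30-4I$ for $I\in[5,6]$. Consequently $(p,16-p)$ is an NE for every $p\in[6,10]$.

The value $q=1$ is not essential. By (\ref{eq:mcar}), the strict inequality $J(1)<\sqrt2J(2)$ persists for $q$ close to $1$, so (\ref{eq:U}) fails there too. The argument in \cite[App.~A]{varma} takes $\gamma/f(\gamma)$ to be convex wherever $f$ is concave; here it is strictly concave on $[1,2]$.

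\subsection{An AAR game with no pure equilibrium}

Let $f(\gamma)=e^{-1/\gamma}$ and $b=1$, with any $K$. Then $\gamma_0=1$ and $\gamma J(\gamma)=m(f(\gamma))/(\gamma-1)$. Let $\Phi_0$ be the loss at $\gamma=2$ and $q=1/2$. Choose a smooth, convex, strictly decreasing $h=g^{-1}$ with
\[
h(1/2)=\Phi_0,\qquad h'(1/2)=-1,\qquad h''(1/2)=L .
\]
At $\gamma=2$, equations (\ref{eq:w1}) and (\ref{eq:w2}) of App.~\ref{app:aar} show that $dw/da$ does not depend on $L$, while $d^2w/da^2\to-\infty$ as $L\to\infty$. This contradicts the concavity of the arrival rate in the SINR asserted in \cite[App.~A]{varma}. It also gives $D''\to-\infty$, and so $J'(2)>0$ for large $L$. Fix such an $L$. By (\ref{eq:foc}), some interval $(2-\tau,2+\tau)$ contains no minimizer of any $C_I$.

Minimizers of $C_I$ are non-increasing in $I$. This follows by adding the two optimality inequalities, since $\gamma/f$ increases strictly for $\gamma>1$. Because they solve $J(\gamma)=I$, they tend to $\infty$ as $I\to0$ and to $1$ as $I\to\infty$. Two facts follow.
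\begin{itemize}
\item There is an $I^\circ>0$ such that all minimizers are at least $2+\tau$ for $I<I^\circ$, and at most $2-\tau$ for $I>I^\circ$.
\item For large $I$ the optimal power is unique and strictly increasing in $I$, because $J$ and $\gamma J$ decrease strictly near $\gamma=1$. Fix $\bar I$ in the interior of this range, with optimal power $\bar p$.
\end{itemize}
Choose the gains of a two-user network so that
\[
I_1=I^\circ+\chi(p_2-\bar p),\qquad I_2=\bar I+\chi(p_1-2I^\circ).
\]
Take $P_{\max}$ large and then $\chi>0$ small. The constant terms are then positive, $I_1$ and $I_2$ stay close to $I^\circ$ and $\bar I$, and the power limit is inactive.

At a pure NE, the numbers $p_1-2I^\circ$, $I_2-\bar I$, $p_2-\bar p$, and $I_1-I^\circ$ would all have the same sign. If they are positive, then $p_1\leq(2-\tau)I_1<2I^\circ$. If they are negative, then $p_1\geq(2+\tau)I_1>2I^\circ$. If they are zero, then $\gamma_1=2$, which is not a minimizer. Each case is contradictory, so there is no pure NE.

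\section{Conclusion}

For strictly sigmoidal efficiency functions and strictly increasing $\theta_i$, the equilibrium theorem of \cite{varma} holds for a link model exactly when $\sqrt\gamma J(\gamma)$ is non-increasing. The best-response map is then a contraction in logarithmic coordinates. The discontinuity created by the QoS constraint needs no separate theory, since it only clips a continuous best response. The condition holds for $e^{-c/\gamma}$ and $(1-e^{-\gamma})^M$, $M\geq2$, under constant arrivals and the TCP law, and therefore for the link models simulated in \cite{varma}.

\appendices

\section{Proof of Proposition \ref{prop:aar}}
\label{app:aar}

Let $H(w)=g^{-1}(1/w)$. Since $g^{-1}$ is convex and strictly decreasing on an open interval, $H'>0$. If $g(a)\geq1$, then $q=1$, $D=1/s$, and $m=1$, so both claims hold on this range of $a$. Otherwise $v=w-1>0$, and $w$ is determined by
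\begin{equation}
\Phi=H(w)=F(a,sv),\qquad F(a,y)=\frac{a}{S(y/a)} .
\label{eq:fp}
\end{equation}
By Lemma~\ref{lem:convex}, $F$ is the perspective of a convex function and hence jointly convex. With $\mu=rS'(r)/S(r)\geq0$, its partial derivatives at $(a,sv)$ are
\[
F_a=\frac{(1+\mu)\Phi}{a},\qquad F_y=-\frac{\mu\Phi}{sv}.
\]

\subsection{Continuity and positivity}

Since $H'-sF_y>0$, the implicit function theorem makes $w$ a twice differentiable function of $a$. Put $k=H'/H$ and $Z=k+\mu/v$. Differentiating (\ref{eq:fp}), with $s=1-a$, gives
\begin{equation}
w'=\frac{s+\mu}{asZ}>0 .
\label{eq:w1}
\end{equation}
The function $D=w/(1-H(w))$ has a positive derivative $D_w$ in $w$. So $m=s^2D_ww'$ is continuous and positive.

The implicit function theorem also applies at a junction point, where $g(a)=1$ and $r=0$. Thus $r$ is continuously differentiable up to that point. Since $K+1\geq2$, the second form of (\ref{eq:D}) shows that $m\to1$ there. Hence $m$ is continuous everywhere.

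\subsection{Monotonicity}

Differentiating (\ref{eq:fp}) twice gives
\begin{equation}
H''w'^2+H'w''=Q+F_y\,(sw''-2w'),
\label{eq:w2}
\end{equation}
where $Q\geq0$ is the Hessian form of $F$ evaluated on $(1,sw'-v)$. Dropping $Q$ and $-2F_yw'\geq0$, and dividing by $\Phi=H$, we get
\begin{equation}
Zw''\geq-\frac{H''}{H}\,w'^2 .
\label{eq:w3}
\end{equation}
By passing to inverse functions, (\ref{eq:G}) says that $\sqrt{H(w)}$ and $H(\sqrt z)$ are concave. That is, $H''/H\leq k^2/2$ and $H''/H\leq k/w$. Therefore
\[
\frac{H''}{H}(s+\mu)\leq\frac{k^2}{2}+\frac{k\mu}{v}\leq\frac{Z^2}{2}.
\]
With (\ref{eq:w1}) and (\ref{eq:w3}), this gives $w''/w'\geq-1/(2as)$. Equivalently, $\sqrt{a/s}\,w'$ is non-decreasing in $a$.

Finally, $wH(w)=wg^{-1}(1/w)$ is convex because $g^{-1}$ is. Hence
\[
D_{ww}=\frac{(wH)''}{(1-H)^2}+\frac{2wH'^2}{(1-H)^3}\geq0,
\]
and $D_w$ is also non-decreasing in $a$. So is the product $D_w\sqrt{a/s}\,w'=m\,s^{-5/2}a^{1/2}$, which is therefore non-increasing in $s$. \hfill$\blacksquare$

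\section{The two families of efficiency functions}
\label{app:f}

Both families are sigmoidal, with $\gamma_+=c/2$ and $\gamma_+=\log M$ respectively. For $\gamma>\gamma_0$, let $E=\gamma f'/f\in(0,1)$ and $\delta=-\gamma E'/E$. Then $\psi=E/((1-E)\sqrt\gamma)$. Taking logarithmic derivatives, $\psi f^{5/2}(1-f)^{-1/2}$ is non-increasing if and only if
\begin{equation}
1+\frac{2\delta}{1-E}-\frac{\gamma f'}{1-f}\geq5E .
\label{eq:check}
\end{equation}
In both cases we use $1/(1-E)\geq4E$.

For $f=e^{-c/\gamma}$, we have $E=c/\gamma$, $\delta=1$, and $\gamma f'/(1-f)=E/(e^E-1)\leq1$. The left side of (\ref{eq:check}) is at least $2/(1-E)\geq8E$.

For $f=y^M$ with $y=1-e^{-\gamma}$, convexity of $y^M$ gives $f'=My^{M-1}(1-y)\leq1-f$. Also,
\[
E=\frac{M\gamma}{e^\gamma-1},\qquad\delta=\gamma-1+\frac{\gamma}{e^\gamma-1},
\]
and
\[
\frac{\gamma}{e^\gamma-1}=\frac\gamma2\coth\frac\gamma2-\frac\gamma2\geq1-\frac\gamma2 .
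\]
Thus $2\delta\geq\gamma$ and, as $M\geq2$, $\gamma\geq2-E$. The left side of (\ref{eq:check}) is at least
\[
1+\frac{\gamma E}{1-E}\geq1+\frac{(2-E)E}{1-E}=E+\frac1{1-E}\geq5E .
\]
This proves (\ref{eq:check}). \hfill$\blacksquare$

\end{document}
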